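# Generalization Error of Trimmed-Mean Decentralized Learning without Attacks: An Exact, Topology-Dependent Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known generalization bounds for Byzantine-resilient decentralized stochastic gradient descent (DSGD) contain a term that does not shrink with the sample size. This term is usually attributed to the attackers. We ask when the defense produces it alone, and answer for the trimmed mean with smooth, strongly convex losses. Every network on which trimming reaches consensus has a critical condition number $\kappa^*$, determined by the $\chi^2$-radius of the stationary distributions that trimming induces. Below $\kappa^*$, the limiting generalization error has a bound free of data heterogeneity. With full local gradients, this bound is $O(1/Z)$ for $Z$ samples per agent. Above $\kappa^*$, the worst-case error is proportional to the heterogeneity for every $Z$ and every batch size, although all agents are honest. With $N$ agents and one value trimmed per side, $\kappa^*$ is about $2N$ on the complete graph and $1+\Theta(N^{-1/2})$ on a chain of triangles. On the complete graph, beyond $2\kappa^*$ and under moderate trimming, Byzantine attacks raise the worst-case error by at most an absolute constant factor.

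**Index Terms.** Decentralized learning, trimmed mean, generalization error, data heterogeneity, network topology

## I. Introduction

In decentralized learning, agents that hold separate datasets train a common model by exchanging messages with their neighbors. The standard algorithm, DSGD, alternates local gradient steps with weighted averaging. One Byzantine agent can move a weighted average arbitrarily, so resilient variants use a robust aggregation rule instead. A common choice is the trimmed mean (TM) [2], [3], which discards the $b$ largest and the $b$ smallest values in each coordinate.

The agents do not know whether they are under attack, so they trim in every run. Robust rules are known to bias the optimization of heterogeneous losses even when all agents are honest [4], [5]. Less is known about their effect on the gap between training and testing losses.

**Generalization Error.** With strongly convex losses, the generalization errors of SGD and DSGD are inversely proportional to the sample size [6], [7]. For Byzantine-resilient DSGD, Ye and Ling [8] obtained an upper bound with an additional non-vanishing term. Ye, Sun and Ling [1] removed the bounded gradient assumption and obtained the term $O((4\rho^2N+\chi^2)(\sigma^2+\delta^2))$. Here $\rho$ and $\chi$ describe the aggregation rule, $\sigma$ is the gradient noise and $\delta$ is the data heterogeneity. They explain this term by regarding malicious messages as corrupted samples, and they identify the absence of attackers with $\rho=0$.

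However, TM has $\rho>0$ whether or not anybody attacks. This leads to the following question.

> ***When does the defense alone turn data heterogeneity into a generalization error that more data cannot remove?***

The closest results are due to Boudou, Le Bars, Gupta and Bellet, and concern learning with a central server. In [9], they prove upper and lower stability bounds under Byzantine failures and data poisoning, and relate stability to the generalization error when each agent holds one sample. In [10], they show that TM updates are non-expansive for coordinate-wise separable losses, but need not be so for general convex or strongly convex losses. An expansive step does not by itself imply overfitting. To our knowledge, neither the boundary between generalization and overfitting nor its dependence on the network has been determined.

### A. Contributions

- **An Exact Threshold on General Networks:** For every network on which TM reaches consensus, we give a formula for the critical condition number $\kappa^*$. Below it, heterogeneity does not enter the limiting generalization bound. Above it, the worst-case error is of order $\sigma\delta/\mu$ for every sample size, where $\mu$ is the strong convexity constant. This error appears after polynomially many iterations, in a dimension linear in $Z$.

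- **Impact of the Topology:** The complete graph has the largest threshold. On expanders, the threshold is at least proportional to the degree divided by $b$. On a bounded-degree chain, it tends to $1$ as the network grows.

- **Comparison with the Worst Attack:** On the complete graph, single-sample DSGD has error $O(1/((N-2b)Z))$ at all times below $\kappa^*$. Beyond $2\kappa^*$, and for $b\le N/10$, the worst-case error is $\Theta(\sqrt{b/N}\,\sigma\delta/\mu)$ both with and without attackers.

### B. Paper Organization

Sections II–IV give the problem, the algorithm and the tools. Section V establishes the threshold, Section VI evaluates it on specific topologies, and Section VII concludes. All proofs are in the appendices.

## II. Problem Statement

### A. Problem Setups

There are $N$ agents on an undirected graph $\mathcal G$. All of them are honest, and attackers are added only in Theorem 4(iii). Agent $n$ holds a dataset $\mathcal S_n=\{\xi_{n,1},\dots,\xi_{n,Z}\}$ drawn from a distribution $\mathcal D_n$. All samples are independent, and $\mathcal S$ is the union of the datasets. For $x\in\mathbb R^d$, the population and empirical losses are

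$$F(x)=\frac1N\sum_n\mathbb E_{\xi\sim\mathcal D_n}f(x;\xi),\qquad F_{\mathcal S}(x)=\frac1N\sum_nF_{\mathcal S_n}(x),$$

where $F_{\mathcal S_n}(x)=\frac1Z\sum_zf(x;\xi_{n,z})$.

### B. Goal of Analysis

As in [1], the output at time $k$ is the average $\bar x^k$ of the local models $x_n^k$. We study its generalization error

$$\mathrm{Gen}^k:=\mathbb E\,[F(\bar x^k)-F_{\mathcal S}(\bar x^k)],\tag{1}$$

where the expectation is over the data and the algorithm.

## III. Trimmed-Mean DSGD

Fix $b\ge1$. Let $D_n$ be the degree of agent $n$ plus one, and assume $D:=\min_nD_n>2b$. Our results cover both usual versions of TM.

- In the *pooled* version, an agent trims its own value together with the received ones.
- In the *self-retaining* version [3], it trims only the received values and always keeps its own.

In both versions it averages $D_n-2b$ values per coordinate.

Let $f_n^k$ be the average loss over $M$ samples drawn independently and uniformly from $\mathcal S_n$ at time $k$. The case $M=1$ is Algorithm 2 of [1] equipped with TM. We write $M=\infty$ for full local gradients, that is, $f_n^k=F_{\mathcal S_n}$.

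> **Algorithm 1: Trimmed-Mean DSGD**
>
> **Input:** $x_n^0=x^0$ for all $n$; step size $\alpha^k=\frac{2}{\mu(k+k_1)}$.
>
> For $k=0,1,\dots$, every agent $n$:
> 1. computes $x_n^{k+1/2}=x_n^k-\alpha^k\nabla f_n^k(x_n^k)$;
> 2. exchanges this vector with its neighbors;
> 3. obtains $x_n^{k+1}$ by applying TM in each coordinate.

In one coordinate, the aggregation step of the whole network is a continuous map $T:\mathbb R^N\to\mathbb R^N$. We describe it by matrices, in the spirit of [11]. An ordering $o$ of the agents determines who discards whom. It therefore gives a row stochastic matrix $W_o$ such that $T(y)=W_oy$ whenever $y$ is sorted according to $o$. The nonzero entries in row $n$ equal $1/(D_n-2b)$.

The map $T$ is positively homogeneous and commutes with adding constants. Integrating along a segment gives

$$T(y)-T(y')=W(y-y')\quad\text{for some }W\in\mathcal W:=\operatorname{conv}\{W_o\}.\tag{2}$$

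## IV. Preliminaries

### A. Assumptions

**Assumption 1 (Strong Convexity).** Every $f(\cdot;\xi)$ is $\mu$-strongly convex.

**Assumption 2 (Smoothness).** Every $f(\cdot;\xi)$ is $L$-smooth. We write $\kappa=L/\mu$.

**Assumption 3 (Bounded Noise).** For all $x$, all $n$ and all $\xi,\xi'$ in the support of $\mathcal D_n$, we have $\|\nabla f(x;\xi)-\nabla f(x;\xi')\|\le2\sigma$.

**Assumption 4 (Bounded Heterogeneity).** For all $x$ and all choices of $\xi_n$ in the support of $\mathcal D_n$,

$$\frac1N\sum_n\Big\|\nabla f(x;\xi_n)-\frac1N\sum_m\nabla f(x;\xi_m)\Big\|^2\le\delta^2.$$

**Assumption 5 (Consensus).** There is a $t_0$ such that, in every product of $t_0$ matrices from $\{W_o\}$, any two rows have a positive entry in a common column.

For $Z\ge2$, Assumptions 1–4 are those of [1] imposed on every dataset that can be drawn, up to a factor $\sqrt2$ in $\sigma$. By convexity, Assumption 4 extends to mini-batches. Theorem 3 verifies Assumption 5 for several topologies.

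Let $\operatorname{osc}(y)=\max_ny_n-\min_ny_n$, and let $\vartheta_t$ be the smallest number such that

$$\operatorname{osc}(W^{(1)}\cdots W^{(t)}y)\le\vartheta_t\operatorname{osc}(y)\quad\text{for all }y\text{ and all }W^{(i)}\in\mathcal W.\tag{3}$$

The sequence $\vartheta_t$ is submultiplicative. Assumption 5 and convexity give $\vartheta_{t_0}<1$. Hence $\vartheta_t$ decays geometrically, and $\bar\vartheta:=\sum_{t\ge0}\vartheta_t$ is finite. Moreover, each $W_o$ has a unique stationary distribution $\pi_o$. Its entries are at most $1/(D-2b)$, because $\pi_o^\top=\pi_o^\top W_o$.

Throughout, $C$ denotes positive constants that depend only on $\mathcal G$, $b$ and $\kappa$. We take $k_1$ larger than such a constant, so in particular $\alpha^k\le1/L$ and $k_1\ge4$. We also write

$$c=\frac{L+\mu}2,\qquad s=\frac{L-\mu}2.$$

Under Assumptions 1 and 2, the map $x\mapsto cx-\nabla f(x;\xi)$ is $s$-Lipschitz.

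### B. On-average Stability and Generalization Error

Let $\mathcal S^{(n,z)}$ be $\mathcal S$ with $\xi_{n,z}$ replaced by an independent copy. We use a symmetrized form of the usual stability bound [6].

**Lemma 1 (Generalization Error through Stability).** *Under Assumption 3, $F-F_{\mathcal S}$ is $2\sigma$-Lipschitz. The generalization error of an algorithm $\mathcal L$ is, in absolute value, at most*

$$\frac\sigma{NZ}\sum_{n,z}\mathbb E\|\mathcal L(\mathcal S)-\mathcal L(\mathcal S^{(n,z)})\|.$$

### C. The Trimming Radius

**Definition 1 (Trimming Radius and Critical Condition Number).** With $p$ ranging over positive probability vectors, let

$$\chi_*^2:=\inf_p\max_o\sum_n\frac{(\pi_{o,n}-p_n)^2}{p_n},\qquad\Lambda:=\sqrt{1+\chi_*^2},\qquad\kappa^*:=\frac{\Lambda+1}{\Lambda-1}.\tag{4}$$

Theorem 3 shows that $\Lambda>1$. We put $\mu_*:=c-s\Lambda$, which is positive exactly when $\kappa<\kappa^*$.

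**Remark 1.** The parameter $\chi^2$ of [1] is the $\chi^2$-divergence of one weight vector from the uniform one. In contrast, $\chi_*^2$ measures how far the possible weight vectors are from *each other*. This matters because different coordinates can use different weight vectors at the same time. The quantity $\ln\Lambda^2$ is Sibson's information radius of order two [12], and part (ii) below is its dual formula.

**Lemma 2 (Gain of Coordinate-wise Weighting).**

*(i) Let $e_1,\dots,e_N\in\mathbb R^d$ and $\pi^1,\dots,\pi^d\in\operatorname{conv}\{\pi_o\}$. The vector with $i$-th entry $\sum_n\pi_n^ie_{n,i}$ has norm at most $\Lambda\max_n\|e_n\|$.*

*(ii) There are $J\le N+1$ orderings $o_j$ and positive weights $q_j$ summing to one such that*

$$\sum_n\nu_n=\Lambda,\qquad\text{where }\nu_n:=\Big(\sum_jq_j\pi_{o_j,n}^2\Big)^{1/2}.\tag{5}$$

## V. Generalization Error Analysis for General Networks

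### A. Generalization Error below the Threshold

**Theorem 1 (Heterogeneity-free Bound).** *Under Assumptions 1–5, if $\kappa<\kappa^*$, then Algorithm 1 satisfies*

$$\limsup_{k\to\infty}|\mathrm{Gen}^k|\le\frac{2\sigma^2}{\mu_*}\left(\frac1{(D-2b)Z}+\sqrt{\frac{2N}M}\right).\tag{6}$$

The bound involves neither $\delta$ nor $d$, and its second term is absent for full local gradients. Trimming may still bias the limit point heavily. That point, however, is unique and depends stably on the data.

### B. Generalization Error above the Threshold

**Theorem 2 (Overfitting without Attacks).** *Suppose that Assumption 5 holds, $\kappa>\kappa^*$ and $0<\sigma\le\delta$. For every $Z$ and every $k_1\ge C$, there is a problem in dimension $d=O(N^2Z)$ satisfying Assumptions 1–4, and an initialization with $\|x^0-\arg\min F_{\mathcal S}\|\le C\delta/\mu$, such that*

$$\mathrm{Gen}^k\ge\frac{\sigma\delta}{C\mu}\qquad\text{for all }k\ge(k_1Z\delta/\sigma)^C\text{ and all }1\le M\le\infty.\tag{7}$$

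*Conversely, every problem satisfying Assumptions 1–4 has $|\mathrm{Gen}^k|\le C\sigma\delta/\mu$ for all $k$.*

The threshold is therefore exact in two senses. With full local gradients, it decides whether the worst-case limiting error vanishes as $Z\to\infty$. With any batch size, including $M=1$, it decides whether that error stays bounded as $\delta\to\infty$.

**Remark 2.** The mechanism is visible for the median of three fully connected agents, where $\Lambda=\sqrt3$ and $\kappa^*=2+\sqrt3$. Let $v=(1,1,1)/\sqrt3$. Give agent $n$ the Hessian $cI-sR_n$, where the reflection $R_n$ exchanges $v$ with the $n$-th basis vector. Heterogeneous linear terms can make the median select coordinate $n$ from agent $n$. The selected curvature along $v$ is then $c-s\sqrt3$, which is negative when $\kappa>\kappa^*$.

**Remark 3.** An unstable direction alone does not prove overfitting. Our proof turns it into a switch that ignores consensus errors but responds to a small persistent input. One layer of switches records the training set. A second layer writes a codeword of that set into the model, and this codeword is penalized only on unseen samples. Such penalties go back to [13], [14]. The idea of letting gradient iterates encode and decode their training set is used in [15]. Our task is to realize it with smooth, strongly convex losses, on an arbitrary network, and arbitrarily close to $\kappa^*$.

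### C. Comparisons with Existing Generalization Analysis

Table I summarizes the results for strongly convex losses. Theorem 2 does not contradict the upper bounds in [1], [8], [9]. It shows that a non-vanishing error need not come from an attack.

**Table I. Results for smooth, strongly convex losses.**

| Work | Network | Result |
|---|---|---|
| [1], [8] | Decentralized | Upper bounds with a non-vanishing term |
| [9] | Central server | Stability bounds under Byzantine failures and data poisoning |
| [10] | Central server | TM is non-expansive for separable losses, but not in general |
| This paper | Decentralized | Exact threshold for TM, with matching orders of the error above it |

## VI. Generalization Error Analysis for Specific Topologies

### A. Impact of the Topology

**Theorem 3 (Critical Condition Numbers).**

*(i) Under Assumption 5,*

$$\frac N{N-2b}\le\Lambda^2\le\frac N{D-2b}.$$

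*The complete graph satisfies Assumption 5 if $N\ge2b+3$, or if $N>2b$ in the pooled version. It then has*

$$\kappa^*=\frac{\sqrt N+\sqrt{N-2b}}{\sqrt N-\sqrt{N-2b}}.\tag{8}$$

*(ii) Let $\mathcal G$ be regular, let $P$ average uniformly over each agent and its neighbors, and let $\lambda=1-\|P-\frac1N\mathbf1\mathbf1^\top\|^2$. If $\lambda D>8b$, then Assumption 5 holds and $\kappa^*\ge\lambda D/b-4$.*

*(iii) Let $b=1$, and let $\mathcal G$ be a chain of $N/3\ge3$ triangles in which consecutive triangles are completely joined. Then Assumption 5 holds and $\frac49\lfloor N/9\rfloor\le\Lambda^2\le N/4$. Hence $\kappa^*=1+\Theta(N^{-1/2})$.*

For fixed $b$, adding agents to a complete graph makes trimming safer. On the chain it has the opposite effect. There, discarding two values out of nine can concentrate the stationary weight on a few agents, and on different agents in different coordinates.

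### B. Complete Graphs with and without Attacks

**Theorem 4 (Generalization Error on the Complete Graph).** *Consider a complete graph as in Theorem 3(i), with any batch size.*

*(i) Under Assumptions 1–3, if $\kappa<\kappa^*$, then for every $k$,*

$$|\mathrm{Gen}^k|\le\frac{2\sigma^2}{\mu_*(N-2b)Z}.\tag{9}$$

*(ii) If $b\le N/10$ and $\kappa\ge2\kappa^*$, then the lower bound in Theorem 2 holds in the form*

$$\mathrm{Gen}^k\ge C_1\sqrt{\frac bN}\,\frac{\sigma\delta}\mu,\tag{10}$$

*where $C_1>0$ is an absolute constant.*

*(iii) Let $b\le N/10$, and add up to $b$ Byzantine agents, who may know all the data and send different messages to different agents. Under Assumptions 1–4 for the $N$ honest agents, for every $\kappa$ and every $k$,*

$$|\mathrm{Gen}^k|\le10\sqrt{\frac bN}\,\frac{\sigma\delta}\mu+\frac{2\sigma^2}{\mu NZ}.\tag{11}$$

Part (i) removes the batch size term and the limit from (6). Part (iii) adapts the comparison argument of [9] and serves as a benchmark. Part (ii) shows that this benchmark is already attained, up to an absolute constant, when nobody attacks.

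## VII. Conclusions

Without any attack, trimmed-mean DSGD passes from a heterogeneity-free generalization bound to an error of order $\sigma\delta/\mu$ at the condition number (4). Our lower bounds are worst-case constructions, and they do not say how often this happens on natural data.

Two cases remain open. One is the boundary $\kappa=\kappa^*$. The other is whether the batch size term in (6) can be removed on every graph, as it can on the complete graph.

## Appendix A. Proof of Theorem 1

### A. The Effective Aggregation Rule

We use the additive eigenvalue of a monotone map, a standard notion [16]. Fix $g\in\mathbb R^N$. By (2) and (3), the $t_0$-th iterate of $z\mapsto T(z+g)$ is a contraction on $\mathbb R^N/\mathbb R\mathbf1$ with the norm $\operatorname{osc}$. Hence there are a unique zero-mean vector $z(g)$ and a unique number $A(g)$ such that

$$T(z(g)+g)=z(g)+A(g)\mathbf1.\tag{12}$$

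Subtracting two such identities gives $\Delta z=W(\Delta z+\Delta g)$ modulo constants, for some $W\in\mathcal W$. Iterating yields $\operatorname{osc}(\Delta z)\le\bar\vartheta\operatorname{osc}(\Delta g)$. Thus $z(\cdot)$ and $A(\cdot)$ are Lipschitz.

If $o$ sorts $z(g)+g$, then multiplying (12) by $\pi_o^\top$ gives $A(g)=\langle\pi_o,g\rangle$. So $A$ is a continuous selection of finitely many linear functions. Integrating along a segment gives

$$A(g)-A(g')=\langle\pi,g-g'\rangle\quad\text{for some }\pi\in\operatorname{conv}\{\pi_o\}.\tag{13}$$

### B. Stability of the Equilibrium

Let $Q(x)\in\mathbb R^{N\times d}$ have rows $cx-\nabla F_{\mathcal S_n}(x)$. Define $\Phi_{\mathcal S}(x)\in\mathbb R^d$ by applying $A$ to each column of $Q(x)$. By (13) and Lemma 2(i), $\Phi_{\mathcal S}$ is $s\Lambda$-Lipschitz. Since $s\Lambda<c$, the equation $cx=\Phi_{\mathcal S}(x)$ has a unique solution $x_{\mathcal S}^\circ$.

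Replacing one sample changes one row of $Q(x)$ by at most $2\sigma/Z$. By (13), it changes $\Phi_{\mathcal S}(x)$ by at most $2\sigma/((D-2b)Z)$. Therefore

$$\|x_{\mathcal S}^\circ-x_{\mathcal S^{(n,z)}}^\circ\|\le\frac{2\sigma}{\mu_*(D-2b)Z}.\tag{14}$$

### C. Tracking the Equilibrium

For $X\in\mathbb R^{N\times d}$, put $|X|=(\sum_i\max_nX_{ni}^2)^{1/2}\le\|X\|_F$. Applied column by column, $T$ is non-expansive and $z(\cdot)$ is Lipschitz in this norm. In this subsection, $O(\cdot)$ may depend on the problem, but not on $k$ or the sample path.

Let $X^k$ have rows $x_n^k$, and put $Q^k=Q(\bar x^k)$ and $Y^k=z(Q^k)$. By Lemmas 4 and 5 in Appendix E, the iterates are bounded, and both $\|x_n^k-\bar x^k\|$ and $\|\bar x^{k+1}-\bar x^k\|$ are $O(\alpha^k)$. Consequently,

$$|Y^k|=O(1),\qquad|\alpha^kY^k-\alpha^{k+1}Y^{k+1}|=O((\alpha^k)^2).$$

Each mini-batch gradient has conditional variance at most $2\sigma^2/M$. With $\tilde\sigma=\sigma\sqrt{2N/M}$, we can thus write

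$$X^{k+1/2}=(1-\alpha^kc)X^k+\alpha^k(Q^k+B^k),\qquad\mathbb E|B^k|\le\tilde\sigma+O(\alpha^k).$$

Define $u^0=x^0$ and $u^{k+1}=(1-\alpha^kc)u^k+\alpha^k\Phi_{\mathcal S}(\bar x^k)$. By (12),

$$T\big((1-\alpha^kc)\mathbf1(u^k)^\top+\alpha^k(Y^k+Q^k)\big)=\mathbf1(u^{k+1})^\top+\alpha^kY^k.$$

Compare this with $X^{k+1}=T(X^{k+1/2})$. The error $E^k=X^k-\mathbf1(u^k)^\top-\alpha^kY^k$ satisfies

$$|E^{k+1}|\le(1-\alpha^kc)|E^k|+\alpha^k|B^k|+O((\alpha^k)^2).$$

Since $\sum_k\alpha^k=\infty$, we obtain $\limsup_k\mathbb E\|\bar x^k-u^k\|\le\limsup_k\mathbb E|E^k|\le\tilde\sigma/c$. The Lipschitz bound on $\Phi_{\mathcal S}$ also gives

$$\|u^{k+1}-x_{\mathcal S}^\circ\|\le(1-\alpha^k\mu_*)\|u^k-x_{\mathcal S}^\circ\|+\alpha^ks\Lambda\|\bar x^k-u^k\|.$$

It follows that

$$\limsup_k\mathbb E\|\bar x^k-x_{\mathcal S}^\circ\|\le\frac{\tilde\sigma}c\Big(1+\frac{s\Lambda}{\mu_*}\Big)=\frac{\tilde\sigma}{\mu_*}.$$

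Apply Lemma 1 to $x_{\mathcal S}^\circ$ using (14), and then use that $F-F_{\mathcal S}$ is $2\sigma$-Lipschitz. This proves (6). ∎

## Appendix B. Proof of Theorem 2

The converse follows from Lemmas 4 and 5 and from $\sigma\le\delta$.

For the lower bound, note that dividing $f$ by $\mu$ leaves the iterates unchanged, and divides $\sigma$, $\delta$ and $\mathrm{Gen}^k$ by $\mu$. We may therefore take $\mu=1$ and $\alpha^k=2/(k+k_1)$.

Let $H_\omega(t)=t^2/2$ for $0\le t\le\omega$, and $H_\omega(t)=\omega t-\omega^2/2$ for $t>\omega$. For a nonempty closed convex set $\mathcal C$, the function $H_\omega(\operatorname{dist}(\cdot,\mathcal C))$ is the Moreau envelope of $\omega\operatorname{dist}(\cdot,\mathcal C)$. It is convex, $1$-smooth and $\omega$-Lipschitz, and it vanishes with its gradient on $\mathcal C$.

### A. An Unstable Direction

Take any $o_j$ and $q_j$ satisfying (5). In $\mathbb R^J$, let $v=(\sqrt{q_j})_j$ and $P_n=\operatorname{diag}(\pi_{o_j,n})_j$. Then $\sum_nP_n=I$ and $\|P_nv\|=\nu_n$. Put $v_n=P_nv/\nu_n$, with $v_n=v$ if $\nu_n=0$.

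Let $R_n$ be the symmetric orthogonal matrix that fixes the line $\mathbb R(v+v_n)$ and negates its orthogonal complement. It exchanges $v$ and $v_n$. The matrix $\bar R=\sum_nP_nR_n$ satisfies

$$\bar R^\top v=\sum_n\nu_nR_nv_n=\Lambda v.$$

Lemma 2(i) gives $\|\bar R\|\le\Lambda$. Hence $\bar Rv=\Lambda v$ as well, and $\bar R$ preserves the orthogonal complement of $v$.

Choose $\mu_0$ slightly above $1$ and $L_0$ slightly above $\kappa^*\mu_0$. Put

$$c_0=\frac{L_0+\mu_0}2,\qquad s_0=\frac{L_0-\mu_0}2,\qquad\gamma=s_0\Lambda-c_0=\frac{\Lambda-1}2(L_0-\kappa^*\mu_0).$$

Since $L>\kappa^*$, we can make these choices so that, for some $\ell>0$,

$$0<\gamma\le\tfrac18,\qquad L_0+2\gamma+\ell+(\mu_0-1)\le L.\tag{15}$$

### B. A Switch

We first build linear terms that enforce the ordering $o_j$ in coordinate $j$. Choose $z^{(j)}\in\mathbb R^N$ such that

$$T(y)=W_{o_j}y\quad\text{whenever }\|y-z^{(j)}\|_\infty\le1.\tag{16}$$

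Any vector sorted by $o_j$ with consecutive gaps $2$ works. By homogeneity and translation, $T(y)=W_{o_j}y$ whenever $\operatorname{osc}(y-tz^{(j)})\le2t$ for some $t>0$.

Put $\bar v_j=\max\{v_j,v_{1,j},\dots,v_{N,j}\}$, where $v_j=\sqrt{q_j}$ and $v_{n,j}$ are the $j$-th entries of $v$ and $v_n$. Put $\tau_j=10\bar\vartheta L\bar v_j$, and define $h_n\in\mathbb R^J$ by

$$h_{n,j}=\tau_j\,[(I-W_{o_j})z^{(j)}]_n.$$

Stationarity gives $\sum_nP_nh_n=0$.

Let $\varrho=\min_j\sqrt{q_j}$ and $\omega_n=\frac32\|v-v_n\|+\varrho$. Let $\Pi$ be the projection onto the segment $[0,1]v$. Define

$$\phi_n(y)=\frac{\mu_0}2\|y\|^2+2s_0H_{\omega_n}\big(\operatorname{dist}(y,\mathbb R(v+v_n))\big)+\gamma\|y-\Pi y\|^2-\langle h_n,y\rangle.$$

This function is $\mu_0$-strongly convex and $(L_0+2\gamma)$-smooth.

Call $\langle v,y\rangle$ the *readout* of $y$, and write $y^\perp=y-\langle v,y\rangle v$. Let

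$$\Omega=\{y:|\langle v,y\rangle|\le3,\ \|y^\perp\|\le\varrho\}.$$

On $\Omega$, the distance appearing in $\phi_n$ equals $\frac12\|y-R_ny\|\le\omega_n$. Therefore $-\nabla\phi_n=V_n+h_n$ on $\Omega$, where

$$V_n(y)=s_0R_ny-c_0y-2\gamma(y-\Pi y).$$

The map $V_n$ is $L$-Lipschitz, and $|V_n(y)_j|\le4L\bar v_j$ on $\Omega$. Finally, put $\theta_n=\langle v,P_nv\rangle\ge0$, so that $\sum_n\theta_n=1$.

**Lemma 3 (Switch).** *Run Algorithm 1 in $\mathbb R^J$ from $y^0=-v$, with gradients $\nabla\phi_n(y_n^k)-u_n^kv$. The inputs $u_n^k$ are arbitrary subject to $|u_n^k|\le\alpha^0$. Put $\bar u^k=\sum_n\theta_nu_n^k$.*

*(a) All iterates $y_n^k$ lie in $\Omega$.*

*(b) If $u_n^t\le\alpha^t$ for all $n$ and all $t<k$, then all readouts at time $k$ are at most $0$.*

*(c) Let $0<\beta\le\alpha^0$ and $K\ge C/\beta$. Suppose that*

$$\sum_{t=k}^{k'}\alpha^t(\bar u^t-\beta)\ge-\beta/4\quad\text{for all }k'\ge k\ge K.$$

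*Then all readouts are at least $1$ from time $(K+k_1)\beta^{-C}$ on.*

*Proof.* (a) We use induction, assuming that the iterates lie in $\Omega$ up to time $k$.

Fix a coordinate $j$, and write $W=W_{o_j}$ and $z=\tau_jz^{(j)}$. Let $e^t\in\mathbb R^N$ have entries $y_{n,j}^{t+1/2}-\alpha^tz_n$. Let $g^t$ have entries $[V_n(y_n^t)+u_n^tv]_j$, so that $\operatorname{osc}(g^t)\le10L\bar v_j$. By (2), there are $W^{(t)}\in\mathcal W$ with

$$e^{t+1}=W^{(t)}e^t+(\alpha^t-\alpha^{t+1})Wz+\alpha^{t+1}g^{t+1}.$$

Also $e^0=\alpha^0(g^0-Wz)$ modulo constants. We have $\alpha^{t-1}-\alpha^t\le\alpha^t/k_1$ and $\alpha^t/\alpha^k\le1+(k-t)/k_1$. Thus (3) gives

$$\operatorname{osc}(e^k)/\alpha^k\le\tau_j+C(1+k)\vartheta_k+C/k_1.\tag{17}$$

The right side is always at most $C$. For large $k_1$, it is at most $2\tau_j$ once $k\ge k_0$, where $k_0$ is a constant independent of $k_1$. From then on, TM acts on coordinate $j$ as $W_{o_j}$.

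Put $m^k=\sum_nP_ny_n^k$. By (17), $\|y_n^t-m^t\|\le C\alpha^t$ for $t\le k+1$. Up to time $k_0$, all iterates are within $C\alpha^0$ of $-v$ and so lie in $\Omega$. For $k\ge k_0$, stationarity and $\sum_nP_nh_n=0$ give

$$m^{k+1}=m^k+\alpha^k\Big[(s_0\bar R-c_0I)m^k-2\gamma(m^k-\Pi m^k)+\sum_nu_n^kP_nv\Big]+\varepsilon^k,$$

where $\|\varepsilon^k\|\le C(\alpha^k)^2$. Projecting orthogonally to $v$ yields

$$\|(m^{k+1})^\perp\|\le(1-\gamma\alpha^k)\|(m^k)^\perp\|+C\alpha^0\alpha^k.$$

This component therefore stays below $C\alpha^0$. The readout $a^k=\langle v,m^k\rangle$ satisfies

$$\big|a^{k+1}-a^k-\alpha^k(\gamma\psi(a^k)+\bar u^k)\big|\le C(\alpha^k)^2,\qquad\psi(a)=\begin{cases}|a|,&a\le1,\\2-a,&a>1.\end{cases}\tag{18}$$

The map $a\mapsto a+\alpha^k\gamma\psi(a)$ is increasing. It moves both endpoints of $[-\frac52,\frac52]$ inward by at least $\alpha^k\gamma/2$, while the other terms in (18) total at most $C\alpha^0\alpha^k$. For large $k_1$, we conclude that $|a^{k+1}|\le\frac52$ and $y_n^{k+1}\in\Omega$.

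(b) Choose $C_0\ge1$ such that $\|y_n^t-m^t\|\le C_0\alpha^t$ and the constant in (18) is at most $C_0-1$. It suffices to show $a^t\le-8C_0\alpha^t$ for $t\le k$. This holds for $t\le k_0$ when $k_1$ is large. Afterwards, by induction,

$$a^{t+1}\le(1-\gamma\alpha^t)a^t+C_0(\alpha^t)^2\le-8C_0\alpha^t+2C_0(\alpha^t)^2\le-8C_0\alpha^{t+1}.$$

Here we used $\gamma\le1/8$ and $\alpha^t-\alpha^{t+1}\ge(\alpha^t)^2/4$.

(c) For $k\ge K$, define the deficit

$$\Delta^k=\max_{K\le k'\le k}\sum_{t=k'}^{k-1}\alpha^t(\beta-\bar u^t)\in[0,\beta/4].$$

It satisfies $\Delta^{k+1}\ge\Delta^k+\alpha^k(\beta-\bar u^k)$. Put $\tilde a^k=a^k+\Delta^k$. Since $\psi$ is $1$-Lipschitz and $K\ge C/\beta$, (18) gives

$$\tilde a^{k+1}\ge\tilde a^k+\alpha^k\big(\gamma\psi(\tilde a^k)+\beta/2\big).\tag{19}$$

While $\tilde a^k\le3/2$, the increment is at least $\frac{\gamma\alpha^k}3(|\tilde a^k|+\beta)$. Thus $|\tilde a^k|+\beta$ shrinks by a factor $1-\gamma\alpha^k/3$ per step until $\tilde a^k$ crosses zero. After that, it grows by a factor $1+\gamma\alpha^k/3$ per step.

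As $\tilde a^K\ge-3$, the sequence has passed $3/2$ once $\sum_{t=K}^{k-1}\alpha^t\ge C\ln(1/\beta)$. This happens by time $(K+k_1)\beta^{-C}$. The sequence stays above $3/2$, because the right side of (19) is increasing in $\tilde a^k$ and exceeds $3/2$ at $\tilde a^k=3/2$. Every readout is then at least $3/2-\beta/4-C\alpha^k\ge1$. ∎

### C. The Learning Problem

**Data.** Let $\mathcal N^+=\{n:\theta_n>0\}$, which is nonempty, and let $\Xi=\mathcal N^+\times\{1,\dots,2Z\}$. For $n\in\mathcal N^+$, let $\mathcal D_n$ be uniform on $\{n\}\times\{1,\dots,2Z\}$. Every other agent has a single possible sample of its own.

**Code.** Put $w=101|\Xi|$ and $\mathcal I=\{1,\dots,w\}\times\{1,\dots,12\}$. There are sets $\mathcal I_U\subset\mathcal I$, one for each $U\subseteq\Xi$, such that

$$|\mathcal I_U|=w,\qquad|\mathcal I_U\cap\mathcal I_{U'}|\le w/6\quad\text{for }U\ne U'.\tag{20}$$

To see this, let each set pick one element from each of the $w$ rows independently and uniformly. By Hoeffding's inequality, (20) fails with probability at most $4^{|\Xi|}e^{-w/72}<1$.

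**Model.** The model $x$ has one block $x_{[i]}\in\mathbb R^J$ for each $i\in\Xi\cup\mathcal I$, with readout $a_i=\langle v,x_{[i]}\rangle$. We call the blocks in $\Xi$ *memory switches* and those in $\mathcal I$ *code switches*. There are at most $16w$ blocks, so $d=O(N^2Z)$. Every block starts at $-v$.

Fix a smooth $\zeta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Fix a smooth, compactly supported $\iota$ with $\iota(a)=a$ on $[-3,3]$. Define

$$p_U(x)=\prod_{\xi\in U}\zeta(a_\xi)\prod_{\xi\in\Xi\setminus U}(1-\zeta(a_\xi)),\qquad\Psi(x)=\sum_{U\subseteq\Xi}p_U(x)\sum_{i\in\mathcal I_U}\iota(a_i).$$

The numbers $p_U$ form a product distribution. Hence $\sum_U|\partial p_U|\le C$ for every first or second partial derivative $\partial$ in the readouts. The corresponding derivatives of $\Psi$ are at most $Cw$ in absolute value, and $\|\nabla^2\Psi\|\le Cw^2$.

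**Losses.** For $\xi\in\Xi$, define the convex set

$$\mathcal C_\xi=\Big\{x:\sum_{i\in\mathcal I_U}a_i\le w/2\ \text{ for every }U\not\ni\xi\Big\}.$$

For a sample $\xi$ of agent $n\in\mathcal N^+$, let

$$\tilde f(x;\xi)=\sum_i\phi_n(x_{[i]})-\eta\Psi(x)-\epsilon a_\xi+\ell H_\omega(\operatorname{dist}(x,\mathcal C_\xi)).\tag{21}$$

For the other agents, omit the last two terms. The actual loss is $f(x;\xi)=r^2\tilde f(x/r;\xi)$, and the initialization is scaled by $r$. The iterates for $f$ are then $r$ times those for $\tilde f$.

**Parameters.** Let

$$\Gamma=\max\Big\{1,\ 8\Big(\frac1N\sum_n(2s_0\omega_n+\|h_n\|)^2\Big)^{1/2}\Big\},\qquad r=\frac\delta{\Gamma\sqrt w},\tag{22}$$

$$\omega=\min\Big\{\frac{\sqrt w}2,\frac\sigma{4r\ell}\Big\},\qquad\epsilon=\frac{\alpha^0\sigma}{2\delta},\qquad\beta=\frac\epsilon{2Z}\min_{n\in\mathcal N^+}\theta_n.$$

For a large constant $C_*$ depending only on $\mathcal G$, $b$ and $\kappa$, put $K=\lceil C_*Z/\beta^2\rceil$. Let $K'$ be the time given by Lemma 3(c) for $\beta$ and $K$, rounded up. Put

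$$\eta=\min\{\alpha^{K'},\ \beta/(C_*w^2)\}.$$

**Verification of the assumptions.** The function $\eta\Psi$ has first partial derivatives at most $\beta$ in absolute value, and Hessian norm at most $\mu_0-1$. Assumptions 1 and 2 follow from (15).

After scaling, the last two terms of (21) have gradient norm at most $r(\epsilon+\ell\omega)\le\sigma/2$. This gives Assumption 3.

The other terms that differ between agents are the Huber and linear terms of $\phi_n$. Their scaled gradients have root mean square at most $4r\sqrt w\,\Gamma/8=\delta/2$. Since $\sigma\le\delta$, Assumption 4 holds.

Finally, all scaled gradients at the initialization have norm at most $Cr\sqrt w\le C\delta$. Strong convexity then gives the claimed bound on the initial distance.

### D. The Trajectory

Fix $\mathcal S$, and let $U_{\mathcal S}\subseteq\Xi$ be the set of samples that occur in it. For $\xi\in U_{\mathcal S}$, let $\hat p_\xi\ge1/Z$ be its frequency in its owner's dataset, and let $\hat p_\xi^t$ be its frequency in the mini-batch at time $t$.

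The martingale $\sum_{t=K}^k\alpha^t(\hat p_\xi^t-\hat p_\xi)$ has variance at most $4/K$. Let $\mathcal E$ be the event that all these martingales stay in $[-\beta/8,\beta/8]$ forever. Kolmogorov's inequality gives

$$\Pr(\mathcal E^c\mid\mathcal S)\le\frac{256NZ}{K\beta^2}\le\frac{256N}{C_*}.\tag{23}$$

On $\mathcal E$, first consider the unscaled run with the last term of (21) deleted. Each block evolves as in Lemma 3, with inputs of absolute value at most $\epsilon+\beta\le\alpha^0$. All readouts therefore lie in $[-3,3]$. There are four kinds of switches.

1. *Memory switches outside $U_{\mathcal S}$.* The inputs vanish as long as the readouts are nonpositive, because $\zeta'=0$ there. By induction and Lemma 3(b), the readouts are always nonpositive.

2. *Memory switches in $U_{\mathcal S}$.* If agent $n$ owns $\xi$, then
$$\bar u^t-\beta\ge\theta_n\epsilon\hat p_\xi^t-2\beta\ge\theta_n\epsilon(\hat p_\xi^t-\hat p_\xi).$$
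So Lemma 3(c) applies on $\mathcal E$, and the readouts are at least $1$ from time $K'$ on. From that time, $p_{U_{\mathcal S}}(x_m^k)=1$ for every agent $m$.

3. *Code switches outside $\mathcal I_{U_{\mathcal S}}$.* The input of code switch $i$ is $\eta\sum_{U:\,i\in\mathcal I_U}p_U$. It is at most $\eta\le\alpha^k$ before time $K'$, and zero afterwards. By Lemma 3(b), the readouts are always nonpositive.

4. *Code switches in $\mathcal I_{U_{\mathcal S}}$.* The inputs equal $\eta$ from time $K'$ on. Apply Lemma 3(c) with $\eta$ in place of $\beta$, starting from time $\max\{K',\lceil C/\eta\rceil\}$. The readouts are at least $1$ from some time $K''$ on. Our parameter choices give $K''\le(k_1Z\delta/\sigma)^C$.

If $\xi\in U_{\mathcal S}$ and $U\not\ni\xi$, then $U\ne U_{\mathcal S}$. By item 3 and (20), every iterate satisfies

$$\sum_{i\in\mathcal I_U}a_i\le3|\mathcal I_U\cap\mathcal I_{U_{\mathcal S}}|\le w/2.$$

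All iterates thus lie in $\mathcal C_\xi$ for every $\xi\in U_{\mathcal S}$, and the deleted term has zero gradient there. On $\mathcal E$, the run just analyzed is therefore the true run.

### E. The Generalization Error

Let $k\ge K''$, and suppose that $\mathcal E$ holds. By convexity, the last term of (21) vanishes at the average model for every training sample.

If $\xi\in\Xi\setminus U_{\mathcal S}$, then $U_{\mathcal S}$ is one of the sets defining $\mathcal C_\xi$. By item 4, the unscaled average model violates that constraint by at least $w/2$. Its distance from $\mathcal C_\xi$ is at least $\sqrt w/2$, so its scaled penalty is at least $r^2\ell\omega\sqrt w/4$.

Unseen samples carry at least half the mass of each $\mathcal D_n$ with $n\in\mathcal N^+$. The penalty therefore contributes at least

$$\frac{|\mathcal N^+|}{8N}r^2\ell\omega\sqrt w\ge\varsigma\sigma\delta,\qquad\text{where }\varsigma:=\frac{|\mathcal N^+|}{32N\Gamma}\min\Big\{1,\frac{2\ell}\Gamma\Big\},\tag{24}$$

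to $F-F_{\mathcal S}$. The term $-\epsilon a_\xi$ contributes at least $-6\epsilon r^2\ge-3\alpha^0\sigma\delta$. The remaining terms cancel.

Outside $\mathcal E$, we use that $F-F_{\mathcal S}$ vanishes at $x^0$ and is $2\sigma$-Lipschitz. Lemmas 4 and 5 give $\|\bar x^k-x^0\|\le C\delta$ on every sample path. Hence $F(\bar x^k)-F_{\mathcal S}(\bar x^k)\ge-C\sigma\delta$, with $C$ independent of $C_*$.

Taking $C_*$ and $k_1$ large and using (23), we obtain

$$\mathrm{Gen}^k\ge\varsigma\sigma\delta/2.\tag{25}$$

The constant $\varsigma$ depends only on $\mathcal G$, $b$ and $\kappa$, so (7) follows. ∎

## Appendix C. Proof of Theorem 3

We use the identity $\Lambda^2=\inf_p\max_o\sum_n\pi_{o,n}^2/p_n$. We also use the Cauchy–Schwarz bound $\sum_n\pi_n^2/p_n\ge\pi(\mathcal U)^2/p(\mathcal U)$, valid for any nonempty set $\mathcal U$ of agents.

(i) The upper bound follows from uniform $p$ and $\pi_{o,n}\le1/(D-2b)$.

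For the lower bound, observe that the middle $N-2b$ agents of an ordering discard all the other agents. They form a closed class, so they support $\pi_o$. Given $p$, put the $N-2b$ agents of smallest weight in the middle. Their total weight is at most $(N-2b)/N$, which proves the bound.

On the complete graph, every row of the pooled $W_o$ is uniform on the middle agents. In the self-retaining version, an extreme agent substitutes itself for the nearest middle agent. Thus $\vartheta_1=0$ in the first case and $\vartheta_1\le2/(N-2b)$ in the second, which gives Assumption 5. In both cases $\pi_o$ is uniform on the middle agents. Setting $D=N$ gives (8).

(ii) For a probability vector $\pi$, put $\chi^2(\pi)=N\|\pi\|^2-1$. Since $W_o\le P/(1-2b/D)$ entrywise,

$$1+\chi^2(W_o^\top\pi)\le\frac{1+(1-\lambda)\chi^2(\pi)}{1-4b/D}.$$

This recursion contracts to the fixed point $4b/(\lambda D-4b)<1$. Every row of a sufficiently long product therefore has $\chi^2<1$, and hence more than $N/2$ positive entries. This gives Assumption 5.

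Applying the recursion to $\pi_o$ gives $\chi_*^2\le4b/(\lambda D-4b)$. Finally, $\kappa^*=(\Lambda+1)^2/\chi_*^2\ge4/\chi_*^2$.

(iii) Call the triangles $\mathcal T_1,\dots,\mathcal T_{N/3}$. An agent discards only two values, so it keeps a member of every triangle that it sees. After $N/3$ factors, every row of a product has a positive entry in $\mathcal T_2$. After one more factor, it is positive on at least seven of the nine agents in $\mathcal T_1\cup\mathcal T_2\cup\mathcal T_3$. This gives Assumption 5. The upper bound is part (i) with $D=6$.

Given $p$, choose three consecutive triangles, centered at $\mathcal T_{i_0}$, of total weight at most $1/\lfloor N/9\rfloor$. Assign the values $-|i-i_0|,\ 0,\ |i-i_0|$ to the members of $\mathcal T_i$, and let $o$ sort these values.

For $i_0<i<N/3$, each member of $\mathcal T_i$ discards two members of $\mathcal T_{i+1}$, and so gives that triangle weight $1/7$. Each member of $\mathcal T_{i+1}$ gives $\mathcal T_i$ weight $3/7$, or at least $1/2$ at the end of the chain. Balancing the stationary flow across this cut gives $\pi_o(\mathcal T_{i+1})\le\pi_o(\mathcal T_i)/3$.

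The same argument applies on the left of $i_0$. The three chosen triangles therefore have stationary mass at least $2/3$, and the lower bound follows. ∎

## Appendix D. Proof of Theorem 4

(i) Couple the runs on $\mathcal S$ and $\mathcal S^{(n',z)}$ by using the same sample indices. Let $\Delta_n^k$ be the difference of the local models, and put $\Delta^k=\max_n\|\Delta_n^k\|$. We can write

$$\Delta_n^{k+1/2}=(1-\alpha^kc)\Delta_n^k+\alpha^k(e_n^k+\tilde e_n^k).$$

Here $\|e_n^k\|\le s\Delta^k$, $\tilde e_n^k=0$ for $n\ne n'$, and $\mathbb E\|\tilde e_{n'}^k\|\le2\sigma/Z$.

Unroll this recursion in each coordinate using (2). A row of a nonempty product of matrices from $\mathcal W$ is a probability vector with entries at most $1/(N-2b)$. It is therefore a mixture of uniform distributions on $N-2b$ agents, and so belongs to $\operatorname{conv}\{\pi_o\}$. Lemma 2(i) gives

$$\Delta^k\le\sum_{t<k}\alpha^t\Big[\prod_{t<t'<k}(1-\alpha^{t'}c)\Big]\Big(s\Lambda\Delta^t+\frac{\|\tilde e_{n'}^t\|}{N-2b}\Big).$$

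The coefficients sum to at most $1/c$. By induction, $\mathbb E\Delta^k\le2\sigma/(\mu_*(N-2b)Z)$. Lemma 1 now gives (9).

(ii) We evaluate the constant in (24), with $\mu=1$. All constants in $O(\cdot)$ below are absolute. By (8), $N/b\le\kappa^*\le2N/b$. We may take $L=2\kappa^*$, $\mu_0=5/4$ and $\ell=\kappa^*/2$ in (15).

Take the $J=N$ cyclic shifts of one ordering, with equal weights. They satisfy (5) and give $\mathcal N^+=\{1,\dots,N\}$. Moreover,

$$\varrho=N^{-1/2},\qquad\bar v_j=(N-2b)^{-1/2},\qquad\|v-v_n\|^2=2-2\sqrt{1-2b/N}\le4b/N.$$

Thus $\omega_n\le4\sqrt{b/N}$. Since $\vartheta_1\le1/4$, we also have $\bar\vartheta\le4/3$ and $\tau_j=O(L/\sqrt N)$.

Listed in the order $o_j$, choose

$$z^{(j)}=(\underbrace{-4,\dots,-4}_b,\,-2,\,0,\dots,0,\,2,\,\underbrace{4,\dots,4}_b).$$

By the description in Appendix C, $W_{o_j}$ depends only on these five groups, so (16) holds. The vector $(I-W_{o_j})z^{(j)}$ has at most $2b+2$ nonzero entries, each at most $8$ in absolute value. Hence $\frac1N\sum_n\|h_n\|^2=O(L^2b/N)$.

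By (22), $\Gamma=O(\sqrt{N/b})$. Since $\ell\ge N/(2b)$, equations (24) and (25) give (10).

(iii) Fix a coordinate. The $i$-th smallest value that survives trimming is at least the $i$-th smallest honest value subjected to trimming. The symmetric statement holds for the largest values. The output of TM therefore lies between two averages, each over at least $N-2b$ honest values.

By Cauchy–Schwarz, such an average differs from the honest mean by at most $\rho_0$ times the honest standard deviation, where $\rho_0=\sqrt{2b/(N-2b)}\le1/2$.

Let $S^k$ be the root mean square distance of the honest vectors $x_n^{k+1/2}$ from their mean $\bar x^{k+1/2}$. Summing over coordinates gives

$$\|x_n^{k+1}-\bar x^{k+1/2}\|\le\rho_0S^k.$$

Compare each gradient step with the same step taken from $\bar x^{k-1/2}$. Non-expansiveness and Assumption 4 give $S^k\le\rho_0S^{k-1}+\alpha^k\delta$, and $S^0\le\alpha^0\delta$. Since $\alpha^{k-1}\le\frac43\alpha^k$, induction yields $S^k\le3\alpha^k\delta$.

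Lemma 5 with $\tau=3\rho_0\delta$ now gives (11), because $6\rho_0\le10\sqrt{b/N}$. ∎

## Appendix E. Useful Lemmas and Their Proofs

### A. Proof of Lemma 1

The difference of the losses of two samples of one agent is $2\sigma$-Lipschitz. The function $F-F_{\mathcal S}$ is an average of such differences, which proves the first claim.

Let $\varphi=f(\cdot;\xi'_{n,z})-f(\cdot;\xi_{n,z})$, where $\xi'_{n,z}$ is the replacement sample. The generalization error is the average of $\mathbb E\varphi(\mathcal L(\mathcal S))$ over $n$ and $z$. Exchanging the two samples gives

$$\mathbb E\varphi(\mathcal L(\mathcal S))=\tfrac12\,\mathbb E\big[\varphi(\mathcal L(\mathcal S))-\varphi(\mathcal L(\mathcal S^{(n,z)}))\big].$$

The Lipschitz bound on $\varphi$ completes the proof. ∎

### B. Proof of Lemma 2

(i) For any positive probability vector $p$, Cauchy–Schwarz and convexity give

$$\Big(\sum_n\pi_n^ie_{n,i}\Big)^2\le\Big(\max_o\sum_n\frac{\pi_{o,n}^2}{p_n}\Big)\sum_np_ne_{n,i}^2.$$

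Sum over $i$, bound $\sum_np_n\|e_n\|^2$ by $\max_n\|e_n\|^2$, and take the infimum over $p$.

(ii) The function $\sum_{o,n}q_o\pi_{o,n}^2/p_n$ is continuous, convex in $p$ and linear in $q$, and $q$ ranges over a compact simplex. Sion's minimax theorem allows us to exchange the infimum and the maximum:

$$\Lambda^2=\max_q\inf_p\sum_n\frac{\nu_n^2}{p_n}=\max_q\Big(\sum_n\nu_n\Big)^2.$$

By Carathéodory's theorem, the maximizing vector $(\nu_n^2)_n\in\mathbb R^N$ can be represented with at most $N+1$ orderings. ∎

### C. Consensus Error

**Lemma 4.** *Under Assumptions 1–5, on every sample path of Algorithm 1,*

$$\|x_n^k-\bar x^k\|\le C\alpha^k\delta,\qquad\|x_n^{k+1}-\bar x^{k+1/2}\|\le C\alpha^k\delta.$$

*Proof.* For a matrix, let $\operatorname{osc}$ denote the Euclidean norm of its vector of column oscillations. Let $X^k$ have rows $x_n^k$. The two quantities are at most $\operatorname{osc}(X^k)$ and $\operatorname{osc}(X^{k+1/2})$, respectively.

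By Assumptions 2 and 4, the matrix of gradients at time $t$ has oscillation at most $2\sqrt N(\delta+L\operatorname{osc}(X^t))$. Unroll each column, and use (3) and Minkowski's inequality to obtain

$$\operatorname{osc}(X^k)\le2\sqrt N\sum_{t<k}\vartheta_{k-t}\,\alpha^t\big(\delta+L\operatorname{osc}(X^t)\big).$$

Suppose that $L\operatorname{osc}(X^t)\le\delta$ for all $t<k$. Then the right side is at most $4\sqrt N\delta\alpha^k\sum_j(1+j)\vartheta_j=C\alpha^k\delta$. This is at most $\delta/L$ for large $k_1$, which closes the induction. One more gradient step gives the bound for $X^{k+1/2}$. ∎

### D. Comparison with Centralized SGD

**Lemma 5.** *Let Assumptions 1–3 hold, and put $G=\sup_\xi\|\nabla f(x^0;\xi)\|$ over the supports, which is finite. Suppose that the aggregation, with or without attacks, always guarantees $\|x_n^{k+1}-\bar x^{k+1/2}\|\le\alpha^k\tau$. Then*

$$\|x_n^k-x^0\|\le\frac{\tau+G}\mu,\qquad|\mathrm{Gen}^k|\le\frac{2\sigma\tau}\mu+\frac{2\sigma^2}{\mu NZ}.$$

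*Proof.* Let $\hat x^0=x^0$ and $\hat x^{k+1}=\hat x^k-\frac{\alpha^k}N\sum_n\nabla f_n^k(\hat x^k)$. Let $\hat x'^k$ be the same sequence on $\mathcal S^{(n,z)}$, with the same sample indices.

Gradient steps are $(1-\alpha^k\mu)$-Lipschitz. Hence each of the quantities

$$\max_n\|x_n^k-\hat x^k\|,\qquad\|\hat x^k-x^0\|,\qquad\mathbb E\|\hat x^k-\hat x'^k\|$$

starts at zero and satisfies $e^{k+1}\le(1-\alpha^k\mu)e^k+\alpha^ka$, with $a=\tau$, $a=G$ and $a=2\sigma/(NZ)$, respectively. Each is therefore at most $a/\mu$.

The first two bounds give the first claim. The first and third bounds, together with Lemma 1, give the second. ∎
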